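# The Geometric Cost of Updating Interval-Based Probabilities

Claude

*Autonomous unpublished manuscript*

Trees of probability intervals encode large sets of distributions compactly, and bounds on expectations can be read off them by backward induction. In this paper we determine what Bayes' rule does to this representation. We exhibit a tree with one internal node and $n+2$ leaves whose posterior, after a single state is ruled out, requires at least $\frac12(4/3)^{n/2}$ edges. The bound holds even if nodes are shared, all parameters are arbitrary real numbers, and each node carries an arbitrary 2-monotone lower probability. It remains exponential if nodes with at most $n/50$ children may carry any closed convex set of distributions. The obstruction concerns exact representation only. When nodes may be shared, an interval model with rational data of total length $N$ can be updated to within error $\varepsilon$ using $N^{O(1)}\log(2/\varepsilon)$ edges. For our hard example, the least error at size $s$ and depth $d\ge2$ is $s^{-\Theta(d)}$, for all $s$ between a polynomial in $nd$ and an exponential in $n$.

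**Keywords:** Imprecise probabilities, convex conditionalization, 2-monotone lower probabilities, interval Bayesian networks, circuit lower bounds.

## 1. INTRODUCTION

Large models of imprecise probability are usually assembled from small ones. Each node of a graph holds a set of distributions over its successors, and expectation bounds are passed from the leaves to the root. Imprecise probability trees [4] and recursive multiple-priors models [5] have this form. So do the *pcc-trees* of Ha, Doan, Vu and Haddawy [8], in which the local sets are given by intervals.

Ha et al. showed that pcc-trees represent exactly the polytopes of distributions, and that they are well suited to projecting and evaluating plans. Evidence was the operation they could not accommodate. The posterior of a pcc-tree is a polytope, so it is again a pcc-tree, but conditioning does not commute with the operator at the nodes. They proposed converting to a list of vertices, updating the list and converting back, and they left the efficiency of this scheme open. Behind it lies a question that does not depend on the algorithm: if the prior has a small recursive model, does the posterior have one?

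We show that it need not, even if the graph is redesigned freely and the local models are made far more expressive. Let $a_1,\ldots,a_n$ be positive numbers with distinct subset sums, for example $a_i=2^{-i}$. The set of distributions $(x_0,\ldots,x_n)$ with $x_i\le a_ix_0$ is the posterior of a single vector of probability intervals. We prove three results.

1. Every acyclic network of 2-monotone lower probabilities that represents this posterior has $2^{\Omega(n)}$ edges. The same holds if nodes with at most $n/50$ children may carry arbitrary closed convex sets (Theorem 5.1). The bounds extend to generic two-node interval Bayesian networks with a precise root, and to generic evidence on event trees with positive lower probabilities and $n$ incomparable imprecise nodes (Theorem 5.3).

2. Every interval network with rational data can be updated approximately in time polynomial in its length and in $\log(1/\varepsilon)$, however unlikely the evidence is. The output is again an interval network, with shared nodes (Theorem 6.1).

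3. For $a_i=2^{-i}$, and over an exponentially long range of sizes $s$, the least error of a 2-monotone network of size $s$ and depth $d\ge 2$ is $s^{-\Theta(d)}$ (Theorem 6.2).

The first result also has a consequence outside probability. It gives a polytope with $2n$ facets whose support function needs input-convex neural networks of size $2^{\Omega(n)}$. Up to the constant in the exponent, this is the largest possible gap between linear programs and such networks. The gaps obtained by Hertrich and Stargalla [10] are exponential in the square root of the dimension.

Section 2 defines the networks, which we call cc-circuits. Section 3 reviews earlier work on updating and introduces the hard posterior. Section 4 contains the main argument, which shows that a node can supply essentially only one normalizing constant. Section 5 derives the lower bounds for exact updating, and Section 6 treats approximate updating.

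## 2. CC-CIRCUITS AND THEIR LOCAL SETS

Let $\Omega$ be a finite set of states. We write $\mathbf e_i$ for the unit vector of state $i$, and $\Sigma(p)$ for the sum of the coordinates of $p\in\mathbb R^\Omega$. The hyperplane $\mathcal H=\{x:\Sigma(x)=1\}$ contains the probability simplex.

**Definition 2.1.** A *cc-circuit* is a finite rooted acyclic digraph, possibly with parallel edges. Each leaf is annotated with a point $x\in\mathcal H$ and represents $\{x\}$. Each internal node $g$, with children numbered $1,\ldots,k$, is annotated with a *local set* $\Lambda_g$, which is a nonempty closed convex set of probability vectors in $\mathbb R^k$. The node represents

$$K_g=\Big\{\sum_{c=1}^k\lambda_cx^c\ :\ \lambda\in\Lambda_g,\ x^c\in K_c\Big\}.$$

The circuit represents the set at its root. Its *size* is the number of edges, and its *depth* is the length of a longest path.

A *pcc-circuit* is a circuit whose leaves are unit vectors and whose local sets are cut out of the simplex by intervals $l_c\le\lambda_c\le u_c$. If its graph is a tree, it is a pcc-tree in the sense of [8]. Two kinds of interval node occur often below. A *precise node* has a single vector as its local set. A *choice node* has the whole simplex, and so represents the convex hull of the union of its children.

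A local set is *2-monotone* if it has the form $\{\lambda:\lambda(A)\ge\nu(A)\text{ for all }A\}$. Here $\nu$ is a monotone set function with $\nu(\emptyset)=0$, total mass 1, and $\nu(A\cup B)+\nu(A\cap B)\ge\nu(A)+\nu(B)$. A circuit is *2-monotone* if all its local sets are. It is *$k$-bounded* if every node with more than $k$ children has a 2-monotone local set. A 2-monotone node with $k$ children has about $2^k$ real parameters, but contributes only $k$ to the size.

We use the following standard facts.

**Fact 1.** Each $K_g$ is compact and convex. For every linear function $f$,

$$\min_{K_g}f=\min_{\lambda\in\Lambda_g}\sum_c\lambda_c\min_{K_c}f.$$

**Fact 2.** Local sets given by probability intervals or by belief functions are 2-monotone [3,17]. In particular, every pcc-circuit is 2-monotone.

**Fact 3.** If $\Lambda$ is 2-monotone and $A_1\subseteq\cdots\subseteq A_j$, then a single $\lambda^*\in\Lambda$ maximizes all of $\lambda(A_1),\ldots,\lambda(A_j)$. Every nonempty face of $\Lambda$ is 2-monotone [7,15].

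**Lemma 2.2.** Let $\Lambda$ be 2-monotone and $r\in\mathbb R^k$. Suppose that $\lambda,\mu\in\Lambda$, and that $\langle\lambda,r\rangle$ and $\langle\mu,r\rangle$ exceed the minimum over $\Lambda$ by at most $\alpha$ and $\beta$, respectively. Then there is a joint distribution $\pi$ with marginals $\lambda$ and $\mu$ such that

$$\sum_{c,c'}\pi_{cc'}|r_c-r_{c'}|\le\alpha+\beta.$$

*Proof.* Put $F_\lambda(\theta)=\lambda\{c:r_c\le\theta\}$. By Fact 3, some $\lambda^*\in\Lambda$ maximizes this quantity for all $\theta$ at once. Since

$$\langle\lambda,r\rangle-\langle\lambda^*,r\rangle=\int(F_{\lambda^*}-F_\lambda),$$

this integral is at most $\alpha$, and the corresponding one for $\mu$ is at most $\beta$. Order the children by $r_c$ and let $\pi$ be the quantile coupling of $\lambda$ and $\mu$. Its cost is $\int|F_\lambda-F_\mu|$, which is at most $\alpha+\beta$ by the triangle inequality. □

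**Lemma 2.3.** Suppose that a circuit represents $K$. Let $F$ be the set of minimizers of a linear function $f$ on $K$, and let $\phi$ be an affine map from $\mathcal H$ into the corresponding hyperplane of another state space. Then $\phi(F)$ is represented by a circuit with the same graph, in which every 2-monotone node remains 2-monotone.

*Proof.* A point $\sum_c\lambda_cx^c$ minimizes $f$ on $K_g$ exactly when $\lambda$ attains the minimum in Fact 1 and $x^c$ minimizes $f$ on $K_c$ whenever $\lambda_c>0$. Replace each $\Lambda_g$ by its face of such $\lambda$. By induction the new circuit represents $F$, and by Fact 3 2-monotonicity is preserved. Now apply $\phi$ to the leaves. Affine maps preserve convex combinations, so the resulting circuit represents $\phi(F)$. □

## 3. EVIDENTIAL UPDATING AND THE NORMALIZED CUBE

Evidence is described by a likelihood $\ell:\Omega\to[0,1]$. Hard evidence is the case where $\ell$ is the indicator of an event. Writing $\ell P$ for the coordinatewise product, the posterior of a set $K$ of distributions is

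$$K|\ell=\{\ell P/\Sigma(\ell P):P\in K,\ \Sigma(\ell P)>0\}.$$

Closure under this operation has been studied one local model at a time. Fagin and Halpern [6] proved that conditioning a belief function gives a set whose lower envelope is a belief function. Jaffray [12] found that this envelope does not in general determine the set, and Chrisman [2] studied the resulting loss under repeated updating. These results do not exclude the possibility that a few such models, suitably nested, recover the posterior. A single posterior bound is in any case easy to compute, since Walley's generalized Bayes rule [17] expresses it as the root of a monotone equation. Our question is whether the posterior itself has a small model of the same kind as the prior.

The closest lower bounds come from circuit complexity, beginning with Jerrum and Snir [13]. Hrubeš and Yehudayoff [11] and Hertrich and Loho [9] related circuits of sums and convex hulls to linear programming formulations. Bounds obtained in that way say nothing about polytopes with few facets. Hertrich and Stargalla [10] went further, proving exponential bounds for the Birkhoff and directed spanning tree polytopes when arbitrary positive scalars are allowed. In our terms, all these circuits have only precise nodes and choice nodes. A result of Black et al., reported in [16, Section 8], gives polytopes with short inequality descriptions for which rational ReLU networks need exponentially many bits. As noted there, it does not bound the number of gates when the weights are real. Our bound counts only edges, and it allows nodes with exponentially or infinitely many parameters.

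**Example 3.1.** Let $a_1,\ldots,a_n>0$ and $\kappa=1/(1+\sum_ia_i)$. On the states $0,1,\ldots,n,z$, consider the intervals

$$P(0)=\kappa,\qquad P(i)\in[0,\kappa a_i]\quad(1\le i\le n),\qquad P(z)\in[0,1].$$

This is a pcc-tree of depth 1. It is also the belief function with mass $\kappa$ on $\{0\}$ and mass $\kappa a_i$ on $\{i,z\}$. After we learn that $z$ did not occur, the posterior is

$$\Pi(a)=\{x\in\mathbb R^{n+1}:\Sigma(x)=1,\ 0\le x_i\le a_ix_0\ \ (1\le i\le n)\}.$$

This polytope is a projective image of the $n$-cube. Its vertices are

$$\frac{(1,a_1v_1,\ldots,a_nv_n)}{D(v)},\qquad D(v)=1+\sum_ia_iv_i,\qquad v\in\{0,1\}^n.$$

We say that $a$ has *distinct subset sums* if $D$ is one-to-one. This property survives scaling, so the evidence may have probability as close to 1 as we like under every member of the prior.

## 4. THE CONCENTRATION OF NORMALIZING CONSTANTS

Throughout this section we fix $a$ and an arbitrary cc-circuit over the states $0,\ldots,n$. The facets of $\Pi(a)$ correspond to the linear functions

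$$f_{i0}(x)=x_i,\qquad f_{i1}(x)=a_ix_0-x_i.$$

For $v\in\{0,1\}^n$ let $f_v=\sum_if_{iv_i}$. For each node $g$ define

$$h_g(i,b)=\min_{K_g}f_{ib},$$

$$\Delta_g(v)=\min_{K_g}f_v-\sum_ih_g(i,v_i),\qquad L_g(v)=1-\sum_i(-1)^{v_i}h_g(i,v_i).$$

The *defect* $\Delta_g(v)$ is nonnegative. It vanishes when a single point of $K_g$ minimizes all the $f_{iv_i}$.

For $x\in\mathcal H$ we have $\sum_i(-1)^{v_i}f_{iv_i}(x)=1-x_0D(v)$. Hence a leaf annotated with $x$ satisfies

$$L_g(v)=x_0D(v)\quad\text{for all }v.\tag{1}$$

A node that represents $\Pi(a)$, on the other hand, has $h_g=0$, $\Delta_g=0$ and $L_g=1$. So the ratio $L_g/D$ is constant at a leaf and equals $1/D$ at such a node. We show that in a small circuit this ratio stays constant at every node, apart from a few exceptional $v$ and an error controlled by the defect.

The number of exceptions depends on two quantities. The *weight* of an internal node with $k$ children is

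$$\omega(g)=\begin{cases}k&\text{if }\Lambda_g\text{ is 2-monotone},\\ \sqrt{2^k\binom{2n+k}{k-1}}&\text{otherwise}.\end{cases}$$

The weight $W$ of the circuit is the sum of these numbers. It is at least the size, with equality for 2-monotone circuits. Second, for $\gamma>0$ and uniformly random $v$, put

$$\rho(\gamma)=2^{-n}\sum_{T\subseteq\{1,\ldots,n\}}\ \sup_{u\in\mathbb R}\ \Pr\Big[\Big|\sum_{i\in T}a_iv_i-u\Big|<\gamma\Big].$$

### 4.1. A SINGLE NODE

Fix a node $g$ with children $1,\ldots,k$, a vector $y\in\mathbb R^k$, and numbers $M\ge1$ and $\gamma>0$. Put

$$R_c(v)=|L_c(v)-y_cD(v)|.$$

Call $v$ *admissible* if $R_c(v)\le M\Delta_c(v)$ for every child $c$.

Let $r^{ib}\in\mathbb R^k$ be the vector with coordinates $h_c(i,b)$. By Fact 1, $h_g(i,b)$ is the minimum of $\langle\lambda,r^{ib}\rangle$ over $\Lambda_g$. For each $v$, choose $\lambda^v\in\Lambda_g$ attaining the minimum in Fact 1 for $f_v$, and set

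$$\sigma_i(v)=\langle\lambda^v,r^{iv_i}\rangle-h_g(i,v_i)\ge0,\qquad\sigma(v)=\sum_i\sigma_i(v),\qquad Z(v)=\langle\lambda^v,y\rangle.$$

The definitions give

$$\Delta_g(v)=\sigma(v)+\sum_c\lambda^v_c\Delta_c(v),\qquad L_g(v)=\sum_c\lambda^v_cL_c(v)+\sum_i(-1)^{v_i}\sigma_i(v).$$

For admissible $v$ it follows that

$$|L_g(v)-Z(v)D(v)|\ \le\ \sigma(v)+\sum_c\lambda^v_cR_c(v)\ \le\ M\Delta_g(v).\tag{2}$$

It remains to show that $Z$ is nearly constant. Call an ordered pair $(v,w)$ of admissible vectors *separated* if

$$\gamma\,|Z(v)-Z(w)|>k^2M\big(\Delta_g(v)+\Delta_g(w)\big).\tag{3}$$

For any pair $(v,w)$, put

$$T=\{i:v_i=w_i\},\qquad q=\sum_{i\in T}(-1)^{v_i}r^{iv_i}\in\mathbb R^k.$$

A *test* is a pair $(\delta,I)$, where $\delta\in\mathbb R^k$ satisfies $\langle\delta,y\rangle=1$ and $I\subseteq\{1,\ldots,k\}$. The pair $(v,w)$ *passes* the test if

$$|\langle\delta,q\rangle|+\sum_{c\in I}|\delta_c|R_c(v)+\sum_{c\notin I}|\delta_c|R_c(w)<\gamma.\tag{4}$$

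The next two lemmas show that each test is rarely passed, and that a short list of tests accounts for all separated pairs.

**Lemma 4.1.** If $v$ and $w$ are independent and uniform on $\{0,1\}^n$, then $(v,w)$ passes any fixed test with probability at most $\rho(\gamma)$.

*Proof.* Condition on the difference $v-w$. This fixes $T$ and the coordinates of $v$ and $w$ outside $T$. The common coordinates in $T$ remain independent and uniform. The numbers $L_c(v)+q_c$, $L_c(w)+q_c$ and $D(v)-D(w)$ involve only coordinates outside $T$, so they are fixed. Since $\langle\delta,y\rangle=1$, we obtain

$$\langle\delta,q\rangle+\sum_{c\in I}\delta_c\big(L_c(v)-y_cD(v)\big)+\sum_{c\notin I}\delta_c\big(L_c(w)-y_cD(w)\big)=C-D(v),$$

where $C$ depends only on the test and on $v-w$.

If (4) holds, then $|C-D(v)|<\gamma$. This confines $\sum_{i\in T}a_iv_i$ to a fixed open interval of radius $\gamma$. Finally, average over $v-w$ and note that $T$ is a uniformly random subset. □

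**Lemma 4.2.** There is a list of at most $\omega(g)^2$ tests such that every separated pair passes one of them.

*Proof.* Let $(v,w)$ be separated.

*Case 1: $\Lambda_g$ is 2-monotone.* For $b=0,1$ let $r^b$ be the sum of the vectors $r^{ib}$ over those $i\in T$ with $v_i=b$. Then $q=r^0-r^1$. For $\xi\in[0,1]$ consider

$$r=\xi r^0+(1-\xi)r^1=r^1+\xi q.$$

For two given children, the inequality

$$|q_c-q_{c'}|\le k^2|r_c-r_{c'}|$$

fails only on a set of $\xi$ of length at most $2/k^2$. There are fewer than $k^2/2$ unordered pairs of children, so we can fix $\xi$ for which it holds for all of them.

The vector $r$ is a combination $\sum_{i\in T}\xi_ir^{iv_i}$ with $0\le\xi_i\le1$. The minimum of $\langle\lambda,r\rangle$ over $\Lambda_g$ is therefore at least $\sum_{i\in T}\xi_ih_g(i,v_i)$. Since $v$ and $w$ agree on $T$, the vectors $\lambda^v$ and $\lambda^w$ come within $\sigma(v)$ and $\sigma(w)$ of that minimum. Let $\pi$ be their coupling from Lemma 2.2. Using (2) and then (3),

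$$\begin{aligned}\sum_{c,c'}\pi_{cc'}\big(|q_c-q_{c'}|+R_c(v)+R_{c'}(w)\big)&\le k^2M\big(\Delta_g(v)+\Delta_g(w)\big)\\&<\gamma\,|Z(v)-Z(w)|\\&\le\gamma\sum_{c,c'}\pi_{cc'}|y_c-y_{c'}|.\end{aligned}$$

Hence some $c,c'$ satisfy $|q_c-q_{c'}|+R_c(v)+R_{c'}(w)<\gamma|y_c-y_{c'}|$. In particular $y_c\ne y_{c'}$, and $(v,w)$ passes the test

$$\delta=\frac{\mathbf e_c-\mathbf e_{c'}}{y_c-y_{c'}},\qquad I=\{c\}.$$

There are at most $k^2$ tests of this form.

*Case 2: $\Lambda_g$ is arbitrary.* Put

$$\delta^0=\frac{\lambda^v-\lambda^w}{Z(v)-Z(w)},\qquad I=\{c:\lambda^v_c>\lambda^w_c\}.$$

Then $\langle\delta^0,y\rangle=1$. The left side of (4) is at most

$$\Phi(\delta)=\sum_{i\in T}|\langle\delta,r^{iv_i}\rangle|+\sum_{c\in I}|\delta_c|R_c(v)+\sum_{c\notin I}|\delta_c|R_c(w).$$

For $i\in T$ we have $\langle\lambda^v-\lambda^w,r^{iv_i}\rangle=\sigma_i(v)-\sigma_i(w)$. Moreover, $|\lambda^v_c-\lambda^w_c|$ is at most $\lambda^v_c$ for $c\in I$ and at most $\lambda^w_c$ for $c\notin I$. So (2) and (3) give

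$$\Phi(\delta^0)\le\frac{M(\Delta_g(v)+\Delta_g(w))}{|Z(v)-Z(w)|}<\gamma.$$

We now replace $\delta^0$ by a vector from a fixed finite list. Consider the linear forms $\delta_c$ and $\langle\delta,r^{iv_i}\rangle$, $i\in T$. Require each form to be nonnegative if it is nonnegative at $\delta^0$, and nonpositive otherwise. Together with $\langle\delta,y\rangle=1$, these conditions define a polyhedron containing $\delta^0$. It lies in an orthant, so it contains no line. On this polyhedron $\Phi$ is linear and nonnegative. It therefore attains its minimum at a vertex $\delta$, and $(v,w)$ passes $(\delta,I)$.

Such a vertex is the unique solution of $\langle\delta,y\rangle=1$ together with $k-1$ of the $2n+k$ equations $\delta_c=0$ and $\langle\delta,r^{ib}\rangle=0$. This collection of equations does not depend on $(v,w)$. There are thus at most $\binom{2n+k}{k-1}$ possibilities for $\delta$, and $2^k$ for $I$. □

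### 4.2. THE WHOLE CIRCUIT

**Theorem 4.3.** Suppose that the circuit has size $s$, depth $d$, weight $W$ and root $o$. Let $\gamma>0$ and $A=1+s^2\max_vD(v)/\gamma$. Then there is a number $y_o$ such that

$$|L_o(v)-y_oD(v)|\le A^d\Delta_o(v)$$

for all but a fraction $W\sqrt{2\rho(\gamma)}$ of the vectors $v\in\{0,1\}^n$.

*Proof.* Let $d(g)$ be the length of a longest path from $g$ to a leaf. Working upward, we assign to each node a number $y_g$ and a set of exceptional vectors. We arrange that

$$|L_g(v)-y_gD(v)|\le A^{d(g)}\Delta_g(v)\tag{5}$$

whenever $v$ is exceptional neither at $g$ nor at any descendant of $g$. At a leaf, (1) gives this with no exceptions.

At an internal node $g$, apply Section 4.1 with the numbers $y_c$ of its children and with $M=A^{d(g)-1}$. Every $v$ that is exceptional at no proper descendant is admissible. To each admissible $v$ attach the closed interval $J_v$ with center $Z(v)$ and radius $k^2M\Delta_g(v)/\gamma$. Two of these intervals are disjoint exactly when the corresponding pair is separated. By Lemmas 4.1 and 4.2, the number $P$ of ordered disjoint pairs is at most $\omega(g)^2\rho(\gamma)4^n$.

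We claim that some point lies in all but at most $\sqrt{2P}$ of the intervals. This is an elementary form of the fractional Helly property of intervals [1]. Let $b=\lfloor\sqrt{P/2}\rfloor$. If there are at most $b$ intervals, any point will do. Otherwise take the $(b+1)$st smallest right endpoint, counted with multiplicity. At most $b$ intervals lie strictly to its left. If $b+1$ intervals lay strictly to its right, there would be at least $2(b+1)^2>P$ ordered disjoint pairs. So the point misses at most $2b\le\sqrt{2P}$ intervals.

Let $y_g$ be this point, and declare an admissible $v$ exceptional at $g$ if $y_g\notin J_v$. The fraction of exceptional vectors is at most $\omega(g)\sqrt{2\rho(\gamma)}$. For every other admissible $v$, (2) gives

$$|L_g(v)-y_gD(v)|\le M\Delta_g(v)+D(v)\,k^2M\Delta_g(v)/\gamma\le AM\Delta_g(v),$$

which is (5). Summing the exceptional fractions over all nodes proves the theorem. □

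## 5. EXACT UPDATING

We first apply Theorem 4.3 to the posterior of Example 3.1. We then transfer the bound to other priors and compare circuits with linear programs.

### 5.1. PROBABILITY INTERVALS AND BELIEF FUNCTIONS

**Theorem 5.1.** Let $n\ge2$ and let $a$ have distinct subset sums. Every cc-circuit representing $\Pi(a)$ has weight at least $\frac12(4/3)^{n/2}$. In particular:

1. If the circuit is 2-monotone, its size is at least $\frac12(4/3)^{n/2}$.
2. If the circuit is $(n/50)$-bounded, its size is at least $\frac12(1.08)^n$.

*Proof.* Choose $\gamma$ so that $2\gamma$ is smaller than every gap between two subset sums. Then

$$\rho(\gamma)=2^{-n}\sum_T2^{-|T|}=(3/4)^n.$$

At the root, $L_o=1$ and $\Delta_o=0$. The inequality in Theorem 4.3 thus reads $y_oD(v)=1$, and at most one $v$ satisfies it. Therefore

$$W\sqrt{2(3/4)^n}\ge1-2^{-n}\ge3/4.$$

This proves the bound on the weight, and with it the first statement.

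For $k\le n/50$ we have

$$\sqrt{2^k\tbinom{2n+k}{k-1}}\le\Big(\frac{2e(2n+k)}{k}\Big)^{k/2}\le(202e)^{n/100}\le e^{0.064n},$$

because the second expression increases with $k$. An $(n/50)$-bounded circuit of size $s$ therefore has $W\le se^{0.064n}$. The second statement follows from $\frac12\ln\frac43-0.064>\ln1.08$. □

Some restriction on the nodes is necessary, since one unrestricted node with $n+1$ children represents $\Pi(a)$. The threshold $n/50$ is thus optimal up to a constant factor. Listing the vertices gives a pcc-tree of size $(n+2)2^n$, so in both parts of the theorem the least size is $2^{\Theta(n)}$.

**Remark 5.2.** Some hypothesis on the subset sums is also necessary. Suppose that $D$ takes only $t$ values. Let $V(j,u)$ be the convex hull of the vertices with $D(v)=u$ and $v_i=0$ for $i>j$. It is the convex hull of $V(j-1,u)$ and

$$\frac{a_j}{u}\mathbf e_j+\Big(1-\frac{a_j}{u}\Big)V(j-1,u-a_j),$$

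with empty sets omitted. This gives a pcc-circuit of size $O(nt)$ for $\Pi(a)$. The cost of updating therefore comes from the normalizing constants, and the combinatorial type of the posterior does not determine it.

### 5.2. INTERVAL BAYESIAN NETWORKS AND EVENT TREES

**Theorem 5.3.** Let $n\ge2$. Both size bounds of Theorem 5.1 hold for each of the following posteriors.

1. The posterior of $X$ given $Y=1$ in the interval Bayesian network $X\to Y$ with $Y$ binary. Here $X$ has $n+2$ values with precise probabilities $\pi_j>0$, and $P(Y=1\mid X=j)$ ranges over $[l_j,u_j]$ with $0<l_j<u_j$. We assume that the numbers $\pi_j(u_j-l_j)$, $1\le j\le n$, have distinct subset sums.

2. The posterior $K|\ell$, for every strictly positive $\ell$ outside a finite union of hyperplanes. Here $K$ is given by a pcc-tree whose leaves are distinct states and whose intervals have positive lower endpoints. We assume that the tree has $n$ nodes, none below another, whose local sets are not single points.

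*Proof.* In each case we find a face of the posterior of the form

$$F=\Big\{\frac{p_0+\sum_i\theta_ip_i}{\Sigma(p_0+\sum_i\theta_ip_i)}:\theta\in[0,1]^n\Big\},$$

where $p_0,\ldots,p_n$ are linearly independent and the denominators at the $2^n$ corners are positive and distinct.

Such a face suffices. After replacing some $\theta_i$ by $1-\theta_i$, we may assume that every $\Sigma(p_i)$ is positive. The numbers $a_i=\Sigma(p_i)/\Sigma(p_0)$ then have distinct subset sums. The injective linear map $x\mapsto\sum_{i=0}^nx_ip_i/\Sigma(p_i)$ carries $\Pi(a)$ onto $F$. Its inverse on the affine hull of $F$ extends to an affine map as in Lemma 2.3, and Theorem 5.1 applies.

(1) The posterior consists of the normalizations of the vectors $(\pi_jt_j)_j$ with $t_j\in[l_j,u_j]$. The function

$$\pi_{n+1}u_{n+1}x_{n+2}-\pi_{n+2}l_{n+2}x_{n+1}$$

is nonnegative on it, and vanishes exactly when $t_{n+1}=u_{n+1}$ and $t_{n+2}=l_{n+2}$. This face has the required form, with $p_j=\pi_j(u_j-l_j)\mathbf e_j$ for $1\le j\le n$.

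(2) Choose an edge of the local polytope at each of the $n$ given nodes, and a vertex at every other internal node. The chosen face of $\Lambda_g$ is the zero set in $\Lambda_g$ of a linear form $\sum_c\varphi_{gc}\lambda_c$ that is nonnegative on $\Lambda_g$. Define

$$f(P)=\sum_g\sum_c\varphi_{gc}\,P(\text{leaves below }c).$$

Every node is reached with positive probability. So $f$ is nonnegative on $K$, and it vanishes exactly when all local choices lie in the chosen faces.

This face of $K$ is $\{P_0+\sum_i\theta_ib_i:\theta\in[0,1]^n\}$, where the $b_i$ are nonzero vectors with sum zero and disjoint supports. The function $x\mapsto f(x/\ell)$ exposes the corresponding face of $K|\ell$, for which $p_0=\ell P_0$ and $p_i=\ell b_i$. These vectors are linearly independent. Two corner denominators coincide only if $\ell$ is orthogonal to a nontrivial combination of the $b_i$ with coefficients in $\{-1,0,1\}$. □

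### 5.3. CIRCUITS AND LINEAR PROGRAMS

Ha et al. asked how pcc-trees compare with systems of linear inequalities. The same comparison has since been studied for neural networks. In the model of [9], an *input-convex maxout network* is a sequence of units without biases. Each unit takes the maximum of two expressions, each of which is a linear function of the input plus a nonnegative combination of earlier units. The last unit is the output.

**Corollary 5.4.** Let $n\ge2$ and let $a$ have distinct subset sums. If an input-convex maxout network with $m$ units computes the support function of $\Pi(a)$, then $m(m+3)\ge\frac12(4/3)^{n/2}$.

*Proof.* Unit $j$ computes the support function of a polytope $P_j$. This polytope is the convex hull of two sets of the form $p+\sum_{i<j}\alpha_iP_i$ with $\alpha_i\ge0$.

Delete coordinate 0 throughout, and replace $P_j$ by $C^{m-j}P_j$. This multiplies $\alpha_i$ by $C^{i-j}$. For large $C$ the coefficients in each expression sum to less than 1, and the remaining probability can be placed on a leaf holding a suitable multiple of $p$. Now restore coordinate 0 by the affine rule $x_0=1-\sum_{i\ge1}x_i$.

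We obtain a circuit of precise nodes and choice nodes that represents $\Pi(a)$. It has at most $\sum_{j=1}^m(2j+2)=m(m+3)$ edges. □

A projection of a polytope with $t$ facets has at most $2^t$ vertices, so $2^t$ units always suffice for its support function. Since $\Pi(a)$ has $2n$ facets, the corollary attains this limit up to the constant in the exponent.

## 6. APPROXIMATE UPDATING

We measure the error between two compact convex sets by their lower expectations:

$$\operatorname{dist}(Q,K)=\max_{f\in[-1,1]^\Omega}\Big|\min_{x\in Q}\langle f,x\rangle-\min_{x\in K}\langle f,x\rangle\Big|.$$

If the error is at most $\varepsilon$, then for utilities in $[-1,1]$, widening the expected utility interval of $Q$ by $\varepsilon$ on each side gives sound bounds for $K$.

### 6.1. AN UPDATING ALGORITHM

The algorithm combines two familiar devices. One is rejection sampling, which replaces normalization by repetition. The other is rounding to a geometric grid, which Mauá, de Campos and Zaffalon [14] used to approximate individual bounds in credal networks. We round only an upper bound on the probability of the evidence, and leave the distributions unchanged. The rounding therefore introduces no error, and the dependence on $1/\varepsilon$ is logarithmic.

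**Theorem 6.1.** Suppose that a pcc-circuit representing $K$ and a likelihood $\ell$ are given by rational data of total binary length $N$, and that $K|\ell$ is nonempty. For $0<\varepsilon<1$, one can construct a pcc-circuit of size $N^{O(1)}\log(2/\varepsilon)$ that represents a set $Q\subseteq K|\ell$ with $\operatorname{dist}(Q,K|\ell)\le\varepsilon$. The running time is polynomial in $N$ and $\log(1/\varepsilon)$.

*Proof.* *Step 1: the unnormalized posterior.* A *program* is a list $U_1,\ldots,U_m$ of subsets of $\mathbb R^\Omega_{\ge0}$. Each entry is $\{0\}$, a set $\{\mathbf e_i\}$, a set $\operatorname{conv}(U\cup U')$, or a set $\alpha U+\beta U'$. Here $U,U'$ are earlier entries and $\alpha,\beta\ge0$ are rational. We construct a program of polynomial binary length with $U_m=\{\ell P:P\in K\}$.

A leaf $\mathbf e_i$ becomes $\{\ell(i)\mathbf e_i\}$. Consider a node whose $k$ children have been assigned the convex sets $U^1,\ldots,U^k$. Write its intervals as $[l_c/q,(l_c+u_c)/q]$ with integers $l_c,u_c,q$, and put $t=q-\sum_cl_c$. The polytope

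$$\{\zeta:0\le\zeta_c\le u_c,\ \textstyle\sum_c\zeta_c=t\}$$

has integral vertices. The set required at this node is therefore

$$\frac1q\Big(\sum_cl_cU^c+\operatorname{conv}\bigcup_\zeta\sum_c\zeta_cU^c\Big),$$

where $\zeta$ ranges over the integer points of that polytope.

Write each positive $u_c$ as $\sum_{j=0}^{J}d_j2^j$ with all $d_j\in\{1,2\}$, and give child $c$ exactly $d_j$ coins of value $2^j$. The amounts payable with these coins are precisely $0,\ldots,u_c$. List the coins of all children as $b_1\ge\cdots\ge b_p$, with owners $c(1),\ldots,c(p)$.

Let $V(j,r)$ be the convex hull of the sets $\sum_{i\in S}b_iU^{c(i)}$, over all $S\subseteq\{j,\ldots,p\}$ of total value $r$. We need $V(1,t)$. Omitting empty sets, we have $V(p+1,0)=\{0\}$ and

$$V(j,r)=\operatorname{conv}\Big(V(j+1,r)\cup\big(b_jU^{c(j)}+V(j+1,r-b_j)\big)\Big).$$

Every nonempty $V(j,r)$ reached from $V(1,t)$ has $r\equiv t\pmod{b_j}$, since the earlier coins are multiples of $b_j$. It also has $0\le r<4kb_j$, since the remaining coins total less than $4kb_j$. So each $j$ needs at most $4k$ values of $r$, and the program has polynomial length.

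If we run the program with plain unions in place of convex hulls, we obtain finite sets, whose elements we call *generators*. Each $U_j$ is the convex hull of its generators. By induction along the program, every nonzero generator $p$ satisfies $2^{-B}\le\Sigma(p)\le2^B$, for a computable $B=N^{O(1)}$. The posterior $K|\ell$ is the convex hull of the points $p/\Sigma(p)$, where $p$ ranges over the nonzero generators of $U_m$.

*Step 2: making the evidence likely.* Add a new state $z$, and write $\bar x$ for the restriction of $x$ to $\Omega$. Let $\theta=1+1/m$. The *levels* are 0 and the integer powers of $\theta$ in $[2^{-B},3\cdot2^B]$. There are $O(mB)$ of them, each of polynomial binary length.

We build nodes $(j,\tau)$, for some of the levels $\tau$, with two properties.

(a) If $x$ belongs to the set of $(j,\tau)$, then $\tau\bar x\in U_j$.

(b) Each generator $p$ of $U_j$ equals $\tau\bar x$ for some $x$ in the set of a node $(j,\tau)$ with $\tau\le\theta^j\Sigma(p)$.

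If $U_j=\{0\}$, let $(j,0)$ be the leaf $\mathbf e_z$. If $U_j=\{\mathbf e_i\}$, let $(j,1)$ be the leaf $\mathbf e_i$. If $U_j=\operatorname{conv}(U_{j'}\cup U_{j''})$, let $(j,\tau)$ be a choice among those of $(j',\tau)$ and $(j'',\tau)$ that exist. A choice with no options is not created. Both properties are immediate in these cases.

Now let $U_j=\alpha U_{j'}+\beta U_{j''}$. For $\tau>0$, let $(j,\tau)$ be a choice with one option for each pair of existing nodes $(j',\tau')$, $(j'',\tau'')$ such that $\alpha\tau'+\beta\tau''\le\tau$. The option is a precise node that gives these two nodes the probabilities $\alpha\tau'/\tau$ and $\beta\tau''/\tau$, and gives the remainder to $\mathbf e_z$. If some pair has $\alpha\tau'+\beta\tau''=0$, let $(j,0)$ be the leaf $\mathbf e_z$.

Property (a) follows from $\tau\bar x=\alpha\tau'\bar x'+\beta\tau''\bar x''$ and the convexity of $U_j$. For (b), write $p=\alpha p'+\beta p''$ and take the levels $\tau',\tau''$ supplied for $p',p''$. Then

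$$\Sigma(p)\le\alpha\tau'+\beta\tau''\le\theta^{j-1}\Sigma(p).$$

If $p=0$, use $\tau=0$. Otherwise round the middle expression up to a power of $\theta$. The result is a level, because $\theta^m<3$.

Let $K'$ be the set of a choice among all nodes $(m,\tau)$ with $\tau>0$. Its circuit has polynomial size. By (a), for each $x\in K'$ the vector $\bar x$ is a nonnegative multiple of a point of $K|\ell$. By (b), each nonzero generator of $U_m$ is proportional to $\bar x$ for some $x\in K'$ with $x_z\le2/3$.

*Step 3: repetition.* Compute one nonzero generator of $U_m$, by keeping the point of larger sum at each union. Normalize it to a point $x^*$, and let $Q_0=\{x^*\}$. Obtain $Q_{r+1}$ from a fresh copy of the circuit for $K'$ by replacing each leaf $\mathbf e_z$ with the root of $Q_r$. Since $Q_r$ is convex, induction over the nodes gives

$$Q_{r+1}=\{\bar x+x_zx':x\in K',\ x'\in Q_r\}.$$

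Hence $Q_r\subseteq K|\ell$ for all $r$. For each nonzero generator $p$ of $U_m$, the set $Q_r$ contains $(1-\eta)p/\Sigma(p)+\eta x^*$ for some $0\le\eta\le(2/3)^r$. The error is therefore at most $2(2/3)^r$, and $r=O(\log(2/\varepsilon))$ suffices. □

### 6.2. SIZE, DEPTH AND ACCURACY

The construction above reduces the error by a constant factor in each round. One might hope for faster convergence, as with Newton's method. For the posterior of Example 3.1 with $a_i=2^{-i}$, this is impossible below exponential size.

**Theorem 6.2.** Let $n\ge2$ and $a_i=2^{-i}$.

1. If a cc-circuit of depth $d\ge1$ and weight $W\le\frac18(4/3)^{n/2}$ represents $Q$, then
$$\operatorname{dist}(Q,\Pi(a))\ge\frac{(8W)^{-7d}}{48n}.$$

2. For integers $1\le t\le n$ and $r\ge1$, there is a pcc-circuit of depth $2r$ and size $r2^t(n+3)$ whose error is at most $2^{1-tr}$.

Consequently, suppose that $d\ge2$ and $(2d(n+3))^2\le s\le\frac18(4/3)^{n/2}$. Then the least error of a 2-monotone circuit of size at most $s$ and depth at most $d$ is $s^{-\Theta(d)}$, with absolute constants.

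*Proof.* (1) Let $t=\lceil\log_{4/3}(64W^2)\rceil$, so that $t\le n$, and let $\gamma=2^{-t-1}$. Suppose that $\sum_{i\in T}2^{-i}v_i$ lies in a given open interval of radius $\gamma$. Then the integer part of $2^t$ times this sum has at most two possible values, and it determines the bits $v_i$ with $i\in T$ and $i\le t$. Hence

$$\rho(\gamma)\le2(3/4)^t,\qquad W\sqrt{2\rho(\gamma)}\le1/4.$$

We also have $2^t\le2(8W)^5$ and $D<2$, and the size is at most $W$. The constant of Theorem 4.3 therefore satisfies

$$A\le1+8W^2(8W)^5\le(8W)^7.$$

Let $\varepsilon=\operatorname{dist}(Q,\Pi(a))$. The functions $f_{ib}$ and $f_v$ have coefficients in $[-1,1]$ and minimum 0 on $\Pi(a)$. So $|L_o(v)-1|\le n\varepsilon$ and $\Delta_o(v)\le(n+1)\varepsilon$. By Theorem 4.3, at least three quarters of all $v$ satisfy

$$|1/D(v)-y_o|\le|1-y_oD(v)|\le3nA^d\varepsilon.$$

The values of $D$ are $1+j2^{-n}$ for $0\le j<2^n$. Two of these vectors $v$ therefore have values of $D$ at least $1/2$ apart, and hence values of $1/D$ at least $1/8$ apart. It follows that $6nA^d\varepsilon\ge1/8$.

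(2) Start from $Q_0=\{\mathbf e_0\}\subseteq\Pi(a)$. For $b\in\{0,1\}^t$ put $D_b=1+\sum_{i\le t}a_ib_i+2^{-t}$. Given $Q_j$, form for each $b$ an interval node with the following $n+2$ children:

- $\mathbf e_0$, with probability $1/D_b$;
- $\mathbf e_i$ for $1\le i\le t$, with probability $a_ib_i/D_b$;
- $\mathbf e_i$ for $i>t$, with the interval $[0,a_i/D_b]$;
- $Q_j$, with the interval $[0,1]$.

Let $Q_{j+1}$ be a choice among these $2^t$ nodes. Each of its points is a convex combination of points of $\Pi(a)$ and of $Q_j$, so it lies in $\Pi(a)$.

Given $v$, choose its prefix as $b$ and give each $\mathbf e_i$ with $i\ge1$ the probability $a_iv_i/D_b$. The probability left for $Q_j$ is $1-D(v)/D_b\le2^{-t}$. Thus $Q_r$ contains a mixture of the vertex indexed by $v$ and of $\mathbf e_0$, in which $\mathbf e_0$ has coefficient at most $2^{-tr}$. This gives the stated error.

For the last assertion, take $r=\lfloor d/2\rfloor$ and $t=\lceil\frac12\log_2s\rceil$ in (2). The size is at most $s$ and the error is at most $2s^{-d/6}$. By (1), no 2-monotone circuit within these limits has error below $(8s)^{-7d}/(48n)$. □

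These results settle the updating problem of [8] in the worst case. No procedure that returns the exact posterior as a pcc-tree can be efficient, whether or not it passes through a list of vertices, because the output may have to be exponentially large. For rational data, updating takes polynomial time once shared nodes and an exponentially small error are allowed. Two questions remain. We do not know whether the threshold $n/50$ can be raised to $(1-\delta)n$ for every $\delta>0$. We also do not know whether, for a fixed error, the posterior of a pcc-tree can always be approximated by a tree of polynomial size.
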